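# A Short Proof of the Error Rate of Additive Likelihood Expansion with a Root-n Consistent Leading Block

Claude

*Autonomous unpublished manuscript*

**Abstract**—Additive penalized log-likelihood expansion (APLE) adds a node to a solved $k$-node Gaussian graphical model by estimating one new column of the precision matrix. The main theorem of Song, Han and Xie gives this column the error $O_P(r_n)$, where $r_n=\sqrt{(k+1)\log(k+1)/n}\to0$. We give a short proof by writing the estimated and true columns as the same function of a regression slope. The proof assumes bounded spectra, which is automatic for a fixed model, and that the $k$-node estimate is within $O_P(r_n)$ of the leading block of the true precision matrix. The original statement does not distinguish this block from the marginal precision matrix of the $k$ nodes. With the marginal matrix as the target, the statement is false in general. For that case we show that one scalar correction restores the rate, again under bounded spectra.

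**Index Terms**—Gaussian graphical model, precision matrix, penalized likelihood, convergence rate

## 1 Introduction

Gaussian graphical models describe the dependence among random variables through the precision matrix. To make large models easier to interpret, Song, Han and Xie [1] split them into overlapping subgraphs, each grown one node at a time. Their growth step, APLE, keeps the estimate for the old nodes fixed and fits only the new column. Its statistical justification is Theorem 2 of [1], which bounds the error of this column.

The argument in [1] adapts the analysis of the full graphical lasso in [2]. It verifies convexity through a Hessian, restricts the objective to a small sphere, and expands two log-determinants with Kronecker-product remainders. It also imports a curvature bound and a large deviation bound.

In this paper, we show that none of these steps is needed. The optimality condition expresses the new column through the least squares slope of the old variables on the new one. The identity $\Omega_0\Sigma_0=I$ expresses the true column in the same way through the true slope. Subtracting the two formulas proves the theorem.

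One qualification is unavoidable. The consistency assumption in [1] has several readings, and the theorem is false under some of them. We therefore state our reading explicitly and also determine what happens under the others. Our contributions are as follows:

1) We give a short, self-contained proof of the rate in [1], under bounded spectra and an $O_P(r_n)$ error in the leading block. The dimension may grow, and assumption A2 of [1] is not used.
2) Under the same spectral bounds, we give a necessary and sufficient condition for the rate, valid for every $k$-node estimate that is bounded in probability.
3) For estimates within $O_P(r_n)$ of the marginal precision matrix, we compute the bias of APLE and remove it, assuming that the full covariance matrix has bounded spectrum and bounded inverse.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 contains the proof. Section 5 treats marginal estimates, Section 6 gives counterexamples, and Section 7 concludes.

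## 2 Related Work

The $\ell_1$ penalized Gaussian likelihood was studied by Yuan and Lin [3] and Friedman et al. [4], and its Frobenius rate was obtained by Rothman et al. [2]. The work [1], which extends the conference paper [5], carries the method of [2] over to a single column. We know of no other proof of the APLE rate.

The closest work to our argument concerns algorithms. Mazumder and Agarwal [6] reduce the one-column problem to a lasso, and they also append columns successively to build a warm start. Mazumder and Hastie [7] write the solution in terms of a subgradient. Theorem 1 below is their DP-GLASSO update with the diagonal left unpenalized. It is not new, and we prove it only for completeness. The change of variables in its proof is also used by Wang [8]. These works use the formulas for computation, whereas we use them to bound the statistical error.

Reading an estimation error from the optimality conditions is also an established idea; see Janková and van de Geer [9]. The facts we use about Gaussian regression are classical [10]. The difference between a block of a precision matrix and a marginal precision matrix is well known, and underlies latent variable graphical models [11].

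## 3 Problem Setup

### 3.1 Preliminary: The Expansion Step

Let $(x,y)\in\mathbb R^k\times\mathbb R$ be Gaussian, where $x$ contains the $k\ge1$ old variables and $y$ is the new one. Write the covariance and precision matrices as

$$
\Sigma_0=\begin{bmatrix}\Sigma_0^{(k)}&\varepsilon_0\\ \varepsilon_0^T&\sigma_0\end{bmatrix},\qquad
\Omega_0=\Sigma_0^{-1}=\begin{bmatrix}B&\theta_0\\ \theta_0^T&t_0\end{bmatrix}.
$$

From $n$ independent observations, form the centered sample covariance matrix with divisor $n$, and let $(\widehat\varepsilon,\widehat\sigma)$ be its last column.

Let $M\succ0$ be the estimate for the old nodes, denoted $\widehat\Omega^{(k)}$ in [1]. It may depend on the same data in any way. APLE, which is problem (4) of [1], computes

$$
(\widehat\theta,\widehat t\,)=\arg\min_{\theta,\,t}\;
2\widehat\varepsilon^T\theta+\widehat\sigma t-\log\big(t-\theta^TM^{-1}\theta\big)+2\lambda\|\theta\|_1
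\tag{1}
$$

over $t>\theta^TM^{-1}\theta$. Appending the result to $M$ as a last row and column gives $\widehat\Omega^{(k+1)}$. We write $\bar\theta=(\widehat\theta,\widehat t\,)$ and $\bar\theta_0=(\theta_0,t_0)$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|u\|_B=(u^TBu)^{1/2}$. A vector is $O_P(a_n)$ when its norm is.

### 3.2 Problem Definition

Both $k$ and $\Sigma_0$ may vary with $n$, and we call the model *fixed* if they do not. Throughout the paper,

$$
r_n=\sqrt{\frac{(k+1)\log(k+1)}{n}}\to0,\qquad
0\le\lambda\le C_0\sqrt{\frac{\log(k+1)}{n}},
\tag{2}
$$

where $C_0$ is any positive constant. The setting of [1] is the case where $\lambda$ equals its upper bound.

**Problem Definition.** *Given a root-$n$ consistent $M$, show that*

$$
\|\bar\theta-\bar\theta_0\|=O_P(r_n).
\tag{3}
$$

There are two possible targets for $M$: the leading block $B$, and the marginal precision matrix

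$$
P=\big(\Sigma_0^{(k)}\big)^{-1}=B-\theta_0\theta_0^T/t_0 .
$$

They agree only if $\theta_0=0$. In [1], the single symbol $\Omega_0^{(k)}$ plays both roles. It is introduced as $P$, but it is used as $B$ when the two trace terms are subtracted and when the error of $\widehat\Omega^{(k+1)}$ is split into blocks. We treat $B$ in Section 4 and $P$ in Section 5.

## 4 The Proposed Proof

### 4.1 One Formula for Both Columns

The last column of $\Omega_0\Sigma_0=I$ reads $B\varepsilon_0+\sigma_0\theta_0=0$ and $\theta_0^T\varepsilon_0+\sigma_0t_0=1$. Hence

$$
\bar\theta_0=\Big(-Bv_0,\ \frac1{\sigma_0}+v_0^TBv_0\Big),\qquad v_0=\frac{\varepsilon_0}{\sigma_0}.
\tag{4}
$$

The estimate has the same form.

**Theorem 1** (cf. [7]). *If $M\succ0$, $\widehat\sigma>0$ and $\lambda\ge0$, then (1) has a unique solution. For some $z\in[-1,1]^k$, it satisfies*

$$
\bar\theta=\Big(-Mv,\ \frac1{\widehat\sigma}+v^TMv\Big),\qquad v=\frac{\widehat\varepsilon+\lambda z}{\widehat\sigma}.
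\tag{5}
$$

**Proof.** In the variables $\theta$ and $u=t-\theta^TM^{-1}\theta>0$, the objective is

$$
\big(\widehat\sigma u-\log u\big)+\big(\widehat\sigma\,\theta^TM^{-1}\theta+2\widehat\varepsilon^T\theta+2\lambda\|\theta\|_1\big).
$$

The first part is minimized only at $u=1/\widehat\sigma$. The second is strictly convex and coercive. Its minimizer satisfies $\widehat\sigma M^{-1}\widehat\theta+\widehat\varepsilon+\lambda z=0$ for a subgradient $z$ of $\|\cdot\|_1$. These two equations give (5). □

### 4.2 Asymptotic Analysis

We keep the labels that [1] gives to the assumptions. The constants $\eta$ and $\kappa$ do not depend on $n$.

- **A1:** $\|\Omega_0\|\le\eta$.
- **A3:** $\|M-B\|=O_P(r_n)$, and the $k$-node model satisfies $\|\Sigma_0^{(k)}\|\le\kappa$.

Assumption A2 of [1] bounds $\widehat t$ so as to make $\widehat\Omega^{(k+1)}$ positive semidefinite. We omit it, since the Schur complement $u=1/\widehat\sigma$ is already positive.

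In [1], A3 asks for root-$n$ consistency and refers to [2] for its meaning. The bound by $\kappa$ is a standing assumption of [2], and it holds automatically for a fixed model. Our condition on $M$ holds if $\|M-B\|=O_P(n^{-1/2})$. It also holds if $M$ has the Frobenius rate that [1] quotes from [2], namely

$$
\|M-B\|_F=O_P(\rho_n),\qquad \rho_n=\sqrt{\frac{(k+s_k)\log(k+1)}{n}},
\tag{6}
$$

provided that $s_k=O(k)$. Here $s_k$ counts the nonzero off-diagonal entries of $B$, so the proviso is automatic for fixed $k$. Section 6 shows that neither this proviso nor the bound by $\kappa$ can simply be dropped.

**Theorem 2.** *Assume (2) and A1, and let $E=M-B$. Then*

$$
\bar\theta-\bar\theta_0=\big(-Ev,\ v^TEv\big)+O_P(r_n).
\tag{7}
$$

*If A3 also holds, then*

$$
\|\bar\theta-\bar\theta_0\|=O_P\left(\sqrt{\frac{(k+1)\log(k+1)}{n}}\right).
$$

**Proof.** By A1, $\|B\|\le\eta$ and $t_0\le\eta$. So (4) gives $1/\sigma_0\le\eta$ and $\|v_0\|_B^2\le\eta$.

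Given $y$, the vector $x$ is Gaussian with covariance $B^{-1}$ and mean $v_0y$ plus a constant. Given the observations of $y$, the least squares slope $\widehat\varepsilon/\widehat\sigma$ therefore has the law $N\big(v_0,B^{-1}/(n\widehat\sigma)\big)$. Together with the law of a sample variance, this gives

$$
n\widehat\sigma\,\|\widehat\varepsilon/\widehat\sigma-v_0\|_B^2\sim\chi^2_k,\qquad
n\widehat\sigma/\sigma_0\sim\chi^2_{n-1}.
$$

By Chebyshev's inequality, the first variable is $O_P(k)$, and $1/\widehat\sigma=1/\sigma_0+O_P(n^{-1/2})$. Since $\|z\|_B\le\sqrt{\eta k}$, we obtain

$$
d:=\|v-v_0\|_B\le O_P\big(\sqrt{k/n}\big)+\lambda\sqrt{\eta k}/\widehat\sigma=O_P(r_n).
\tag{8}
$$

Now subtract (4) from (5), with $M=B+E$. Apart from $(-Ev,\,v^TEv)$, three differences remain. One is $1/\widehat\sigma-1/\sigma_0$, and the other two satisfy

$$
\|Bv-Bv_0\|\le\sqrt\eta\,d,\qquad
|v^TBv-v_0^TBv_0|\le d\,(2\sqrt\eta+d).
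$$

All three are $O_P(r_n)$, which proves (7).

Under A3, $B^{-1}=\operatorname{Cov}(x\mid y)\preceq\Sigma_0^{(k)}\preceq\kappa I$. Thus $\|v\|\le\sqrt\kappa\,\|v\|_B=O_P(1)$. As $\|E\|=O_P(r_n)$, the right side of (7) is $O_P(r_n)$. □

This completes the proof of the main theorem. The same expansion shows exactly what is required of $M$.

**Corollary 1.** *Assume (2), A1, $\|\Sigma_0^{(k)}\|\le\kappa$ and $\|M\|=O_P(1)$. Then (3) holds if and only if $\|(M-B)v_0\|=O_P(r_n)$.*

**Proof.** Since $B^{-1}\preceq\kappa I$, the bounds above give

$$
\|v-v_0\|=O_P(r_n),\qquad \|v_0\|^2\le\kappa\eta .
\tag{9}
$$

As $\|E\|=O_P(1)$, we may replace $v$ by $v_0$ in (7). The norm of $(-Ev_0,\,v_0^TEv_0)$ lies between $\|Ev_0\|$ and $\sqrt{1+\kappa\eta}\,\|Ev_0\|$. □

In particular, suppose that $B=P$, so that the two uses of $\Omega_0^{(k)}$ in [1] agree. Then $v_0=0$, and Corollary 1 gives (3) with no restriction on $s_k$.

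The bound for the whole matrix that [1] deduces from its theorem also needs no restriction on $s_k$. Assume A1, $\|\Sigma_0^{(k)}\|\le\kappa$ and (6), and let $s_{k+1}\ge s_k$ count the nonzero off-diagonal entries of $\Omega_0$. By (7) and $\|v\|=O_P(1)$,

$$
\begin{aligned}
\|\widehat\Omega^{(k+1)}-\Omega_0\|_F^2
&\le\|E\|_F^2+2\|\bar\theta-\bar\theta_0\|^2=O_P(\rho_n^2+r_n^2)\\
&=O_P\left(\frac{(k+1+s_{k+1})\log(k+1)}{n}\right).
\end{aligned}
$$

## 5 Dealing with Marginal Estimates

A consistent precision estimate fitted to the old variables alone approaches $P$ rather than $B$. One example is the inverse of their sample covariance matrix in a fixed model, which is the choice behind problem (9) of [1]. In this case APLE is biased, but the bias can be estimated from its own output.

Let $R^2=\varepsilon_0^TP\varepsilon_0/\sigma_0$ be the squared multiple correlation of $y$ with $x$. Define

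$$
\widetilde\theta=\frac{(\widehat\theta,\ 1/\widehat\sigma)}{2-\widehat\sigma\,\widehat t},
$$

with $\widetilde\theta=\bar\theta$ if the denominator is not positive.

**Theorem 3.** *Assume (2), A1, $\|\Sigma_0\|\le\kappa$ and $\|M-P\|=O_P(r_n)$. Then*

$$
\bar\theta=\big((1-R^2)\theta_0,\ (1-R^4)t_0\big)+O_P(r_n),\qquad
\|\widetilde\theta-\bar\theta_0\|=O_P(r_n).
$$

**Proof.** Block inversion of $\Sigma_0$ gives $(1-R^2)\bar\theta_0=(-Pv_0,\,1/\sigma_0)$. Also $P\preceq B\preceq\eta I$ and $v_0^TPv_0=R^2/\sigma_0$. The bounds (9) use no condition on $M$, so (5) yields

$$
(\widehat\theta,\,1/\widehat\sigma)=(1-R^2)\bar\theta_0+O_P(r_n),\qquad
\widehat t=\frac{1+R^2}{\sigma_0}+O_P(r_n).
$$

This proves the first claim. Since $1/\eta\le\sigma_0\le\kappa$, we also get $2-\widehat\sigma\widehat t=1-R^2+O_P(r_n)$. Finally, $1-R^2=1/(\sigma_0t_0)\ge1/(\kappa\eta)$, so division gives the second claim. □

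The correction only rescales $\widehat\theta$. It therefore does not change which edges are selected in this step.

## 6 Study of the Assumptions

We give three examples in which (3) fails under a looser reading of A3. In the last two, the model is specified by $(\sigma_0,v_0,B)$. That is, $y\sim N(0,\sigma_0)$ and $x=v_0y+\xi$, where $\xi\sim N(0,B^{-1})$ is independent of $y$.

*Varying the target.* Let $k=1$, with unit variances and correlation $1/2$. The one-node likelihood solution $M$ is the reciprocal of the sample variance of $x$, which is root-$n$ consistent for $P=1$. Here $R^2=1/4$, and Theorem 3 gives

$$
\bar\theta\to(-1/2,\ 5/4)\ \text{ in probability},\qquad\text{whereas}\qquad \bar\theta_0=(-2/3,\ 4/3).
$$

So Theorem 2 of [1] is false if its A3 refers to $P$. By Theorem 3, the same failure occurs in every fixed model with $\theta_0\ne0$.

*Varying the sparsity.* Let $n=k^3\to\infty$, $\sigma_0=1$, $v_0=e_1$ and $B=I+\mathbf 1\mathbf 1^T/k$, where $e_1$ is the first coordinate vector. Then $\|\Omega_0\|\le\|B\|+t_0\le5$, $\|\Sigma_0^{(k)}\|\le2$ and $s_k=k(k-1)$. The matrix $M=B+\rho_ne_1e_1^T$ satisfies (6) with $\rho_n\to0$. However, $\|Ev_0\|/r_n=k/\sqrt{k+1}\to\infty$. By Corollary 1, the rate (6) does not imply (3) for dense graphs of growing size.

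*Varying the scale.* Let $k=1$, $\sigma_0=1$, $v_0=n^{1/4}$, $B=n^{-1/2}$ and $M=2B$. Then $t_0=2$, $\|\Omega_0\|\le3$ and $\|M-B\|=n^{-1/2}$, but $\Sigma_0^{(k)}=2\sqrt n$ is unbounded. By (8), $v^TEv=\|v\|_B^2\to1$ in probability, so (7) gives $\widehat t-t_0\to1$. The covariance bound inherited from [2] therefore cannot be dropped when the model varies with $n$.

## 7 Conclusion and Future Work

We proved the APLE rate from one optimality condition and the law of a least squares slope, assuming bounded spectra and an $O_P(r_n)$ error in the leading block. The same calculation shows that APLE is generally inconsistent when it starts from a marginal estimate, and it supplies a scalar correction. Our results concern a single expansion by a prescribed node. Controlling the error over many expansions, with nodes chosen from the data, is left for future work.

## References

[1] G. Song, L. Han, and K. Xie, "Overlapping decomposition for Gaussian graphical modeling," *IEEE Trans. Knowl. Data Eng.*, 2015, doi: 10.1109/TKDE.2015.2407358.

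[2] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, pp. 494–515, 2008.

[3] M. Yuan and Y. Lin, "Model selection and estimation in the Gaussian graphical model," *Biometrika*, vol. 94, no. 1, pp. 19–35, 2007.

[4] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, no. 3, pp. 432–441, 2008.

[5] L. Han, G. Song, G. Cong, and K. Xie, "Overlapping decomposition for causal graphical modeling," in *Proc. 18th ACM SIGKDD Int. Conf. Knowl. Discovery Data Mining*, 2012, pp. 114–122.

[6] R. Mazumder and D. K. Agarwal, "A flexible, scalable and efficient algorithmic framework for primal graphical lasso," arXiv:1110.5508, 2011.

[7] R. Mazumder and T. Hastie, "The graphical lasso: New insights and alternatives," *Electron. J. Statist.*, vol. 6, pp. 2125–2149, 2012.

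[8] H. Wang, "Bayesian graphical lasso models and efficient posterior computation," *Bayesian Anal.*, vol. 7, no. 4, pp. 867–886, 2012.

[9] J. Janková and S. van de Geer, "Confidence intervals for high-dimensional inverse covariance estimation," *Electron. J. Statist.*, vol. 9, no. 1, pp. 1205–1229, 2015.

[10] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Hoboken, NJ, USA: Wiley, 2003.

[11] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, no. 4, pp. 1935–1967, 2012.
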